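\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Convergence Proof for Safe MPC Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe MPC Alignment learns the $r$ parameters of a safety constraint by cutting a hypothesis space through the center of its largest inscribed ellipsoid. Its main theorem promises success in fewer than an explicit number $K$ of iterations. The original proof quotes a volume inequality that is false, and we show that the theorem itself fails for $r=2$. We give a short, self-contained proof of the theorem, with the same $K$, for every $r\ge5$. Its core is a new proof of Zhou's sharp bound on the shrinkage of the ellipsoid, which uses only John's optimality conditions, concavity of the logarithm, and one scalar inequality. The resulting iteration bound is smaller than $K$ by a factor of order $r$. For $r=3$ and $r=4$ we prove the bounds $1.41K$ and $1.1K$, and leave the exact statement open.
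\end{abstract}

\begin{IEEEkeywords}
Learning from Human Feedback, Cutting-Plane Method, John Ellipsoid, Iteration Complexity.
\end{IEEEkeywords}

\section{Introduction}
When a person teaches a robot what is safe, each correction costs time and attention, so the number of corrections should be bounded in advance. Xie et al.\ \cite{xie} proposed \emph{Safe MPC Alignment}, in which a robot learns the constraint of its model predictive control (MPC) policy from directional corrections. The robot keeps a convex set of candidate parameters in $\R^r$ and acts with the center of its maximum volume inscribed ellipsoid (MVE). Each correction cuts the set through that center. The main result, \cite[Theorem~1]{xie}, bounds the number of iterations by the quantity $K$ in (\ref{eq.K}) below.

All the geometry in that proof lies in \cite[Lemma~5]{xie}, which says that a cut retains at most a fraction $1-1/r$ of the volume. The lemma is quoted from \cite{tke}, but the inequality of \cite{tke} concerns the volume of the \emph{ellipsoid}. For the volume of the \emph{set} it is false: a line through the center of a triangle can retain $5/9$ of the area. Valid substitutes exist \cite{tke,kha,zzl,zhou}, and the strongest have long proofs.

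Two questions follow. Q1: for which $r$ is the bound $K$ correct? Q2: is there a short proof that includes the geometric step? Our contributions are as follows.

(I) We prove the theorem, with the original $K$, for all $r\ge5$. The only result quoted in the proof is John's optimality condition for the MVE, which says nothing about cuts.

(II) The geometric step is a half-page proof of the sharp contraction inequality of \cite{zhou}. A still shorter form of it proves Khachiyan's conjecture, first settled in \cite{zzl}.

(III) We show that the theorem is false for $r=2$, so that it cannot be proved for all $r$, and that the volume lemma also fails for all large $r$. For $r=3,4$ we fall short of the stated bound, by the factors $1.41$ and $1.1$.

Section~\ref{sec.related} discusses earlier work, and Section~\ref{sec.problem} sets up the problem. Section~\ref{sec.overview} presents the tools and the idea, and Section~\ref{sec.results} the results. Section~\ref{sec.examples} gives the counterexamples, and Section~\ref{sec.discussion} concludes. The Appendix contains the whole convergence proof.

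\section{Related Work}\label{sec.related}
\subsection{Learning from Directional Corrections}
Jin et al.\ \cite{jin} used cuts through the MVE center to learn objective functions. Xie et al.\ \cite{xie} extended the scheme to constraints by means of a logarithmic barrier.

We keep the model and the algorithm of \cite{xie}, and reprove its observation that a correction is a central cut (Lemma~\ref{lem.cut}). Following \cite{tke}, we measure progress by the volume of the MVE.

\subsection{Central Cuts of Inscribed Ellipsoids}
Tarasov, Khachiyan and Erlikh \cite{tke} and Khachiyan \cite{kha} showed that a central cut multiplies the MVE volume by at most a constant close to $0.84$. Khachiyan conjectured that the best constant is $\sqrt e/2$. Zhou, Zou and Liu \cite{zzl} proved this using two intermediate ellipsoids, a rank-one estimate for traces of fractional matrix powers, and the joint optimization of two spectral bounds. Zhou \cite{zhou} then found the best constant in each dimension,
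\begin{equation}\label{eq.R}
R_r=\frac12\Big(\frac r{r-1}\Big)^{(r-1)/2}<\frac{\sqrt e}2 .
\end{equation}
These three constants yield the bound $K$ for $r\ge7$, $r\ge6$ and $r\ge5$, respectively.

The closest work is therefore \cite{zhou}. Its proof builds a conic dual certificate from a Lorentz transformation of the contact points. For $r\ge4$ it bounds the determinant of the certificate by lifting to $\R^{r+1}$, taking a Schur complement, and estimating an interpolation remainder. Dimensions two and three are treated separately.

Our Lemma~\ref{lem.contract} is Zhou's inequality, and only its proof is new. We also lift to $\R^{r+1}$, a device due to Ball \cite{ball91}. Lemma~\ref{lem.det} is a form of Ball's determinant inequality \cite{ball89}, another form of which appears in \cite{zhou}. The interpolation between ellipsoids in Lemma~\ref{lem.normal} is standard. To our knowledge, the new step is to bound a quadratic form by the \emph{exponential of an affine function}. After taking logarithms, John's conditions evaluate the bound exactly, and no certificate, optimization or case distinction is needed.

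\section{Preliminary and Problem Formulation}\label{sec.problem}
\subsection{Maximum Volume Inscribed Ellipsoid}
Throughout, $r\ge2$, $\ball$ is the closed unit ball of $\R^r$, and $\tau_r$ is its volume. Every ellipsoid has the form $d+H\ball$ with $H$ symmetric positive definite, and has volume $\tau_r\det H$.

\begin{definition}
Let $\Theta\subset\R^r$ be bounded and convex with nonempty interior. Its MVE is the unique ellipsoid of largest volume in its closure. We denote that volume by $w(\Theta)$.
\end{definition}

The MVE commutes with invertible affine maps. John's theorem \cite{john,ball92} states that a convex body $\Theta\supseteq\ball$ has MVE $\ball$ if and only if there are finitely many unit vectors $v_j$ and weights $\lambda_j>0$ such that $v_j\tran\theta\le1$ for all $\theta\in\Theta$ and
\begin{equation}\label{eq.john}
\sum_j\lambda_jv_j=0,\quad \sum_j\lambda_jv_jv_j\tran=I,\quad \sum_j\lambda_j=r.
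\end{equation}
For a polytope, these are the Karush--Kuhn--Tucker conditions of the program that computes the MVE.

\subsection{Safe MPC Alignment}
A plan $\xi$ has cost $J(\xi)$ and safety constraint $g_\theta(\xi)=\phi_0(\xi)+\theta\tran\phi(\xi)\le0$, where $\theta\in\R^r$. For a fixed $\gamma>0$, the robot minimizes
\[
B(\xi,\theta)=J(\xi)-\gamma\ln(-g_\theta(\xi))
\]
over its control sequence. The symbol $\nabla$ denotes the gradient in the controls.

The algorithm starts from a box $\Theta_0$. At iteration $i\ge1$, it takes the MVE center $\theta_i$ of $\Theta_{i-1}$ and computes a local minimizer $\xi_i$ of $B(\cdot,\theta_i)$, so that
\begin{equation}\label{eq.stationary}
g_{\theta_i}(\xi_i)<0,\qquad \nabla B(\xi_i,\theta_i)=0.
\end{equation}
It stops if $\theta_i$ lies in the user's intent set $\bar\Theta_H$. Otherwise it receives a correction $a_i$ and sets $\Theta_i=\Theta_{i-1}\cap\mathcal C_i$, where
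\[
\mathcal C_i=\{\theta:\ g_\theta(\xi_i)<0,\ \langle a_i,\nabla B(\xi_i,\theta)\rangle\le0\}.
\]

\subsection{Problem Formulation}
As in \cite{xie}, $\bar\Theta_H$ contains a ball of radius $\rho_H>0$, and the corrections are consistent: $\bar\Theta_H\subseteq\mathcal C_i$ for every $i$. They are also nontrivial, meaning that the affine function
\[
\ell_i(\theta)=-g_\theta(\xi_i)\langle a_i,\nabla J(\xi_i)\rangle+\gamma\langle a_i,\nabla g_\theta(\xi_i)\rangle
\]
is not identically zero. This is implicit in \cite{xie}, where $\{\ell_i=0\}$ is treated as a hyperplane. Without it, the user could answer $a_i=0$ forever.

Let $i^*$ be the first index with $\theta_{i^*}\in\bar\Theta_H$. The assertion of \cite[Theorem~1]{xie} is that, if $\bar\Theta_H\subseteq\Theta_0$, then
\begin{equation}\label{eq.K}
i^*<K=\left\lceil\frac{\ln\big(\tau_r\rho_H^r/\vol(\Theta_0)\big)}{\ln(1-1/r)}\right\rceil .
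\end{equation}

\section{Overview of the Proof}\label{sec.overview}
\subsection{Geometry of One Correction}
The control problem enters only through the following fact.

\begin{lemma}\label{lem.cut}
Each $\Theta_i$, $i\ge1$, is convex with nonempty interior, and $\theta_i\notin\intr\Theta_i$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf.cut}.\end{proof}

We must therefore bound the volume of an inscribed ellipsoid whose interior misses the old center. The next lemma reduces this to one inequality at each contact point.

\begin{lemma}\label{lem.normal}
Let the convex body $\Theta$ have MVE $\ball$, with $v_j,\lambda_j$ as in John's theorem. Let $\mathcal E\subseteq\Theta$ be an ellipsoid with $0\notin\intr\mathcal E$. Then there is a matrix $A$ with $\vol(\mathcal E)\le\tau_r\det A$ such that, writing $A\tran v_j=\big(\tfrac{1-\beta_j}2,z_j\big)\in\R\times\R^{r-1}$,
\begin{equation}\label{eq.normal}
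\norm{z_j}^2\le\beta_j\ \text{ for all }j,\qquad \sum_j\lambda_j\beta_j=r.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{pf.normal}.\end{proof}

\subsection{Two Elementary Inequalities}
\begin{lemma}\label{lem.det}
Suppose that $\sum_j\lambda_jp_jp_j\tran=I$, where $\lambda_j>0$ and $\norm{p_j}^2=s$ for all $j$. Then every invertible $M$ satisfies
\[
\ln\det(M\tran M)\le s\sum_j\lambda_j\ln\frac{\norm{Mp_j}^2}s .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf.det}.\end{proof}

\begin{lemma}\label{lem.exp}
For $s>0$ and $\beta\ge0$,
\[
(s-1)\beta^2+e^{-s}(s-\beta)^2+s(2-s)\beta\le s^2e^{\beta-s}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf.exp}.\end{proof}

\subsection{Main Idea: An Exponential Upper Bound}
The idea is clearest with $s=1$. Let $M=\diag(2/\sqrt e,1,\dots,1)A\tran$. By (\ref{eq.normal}) and Lemma~\ref{lem.exp},
\[
\norm{Mv_j}^2\le e^{-1}(1-\beta_j)^2+\beta_j\le e^{\beta_j-1}.
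\]
Lemma~\ref{lem.det} now gives
\[
\ln\det(M\tran M)\le\sum_j\lambda_j(\beta_j-1)=0,
\]
that is, $\det A\le\sqrt e/2$. This proves the inequality conjectured by Khachiyan, which suffices for $r\ge6$. The same two lines in $\R^{r+1}$, with $s=1+1/r$, give the constant $R_r$.

\section{Main Results}\label{sec.results}
\subsection{Contraction of the MVE}
\begin{lemma}\label{lem.contract}
Let $\Theta\subset\R^r$ be a convex body, and let $\mathcal E\subseteq\Theta$ be an ellipsoid whose interior does not contain the MVE center of $\Theta$. Then $\vol(\mathcal E)\le R_r\,w(\Theta)$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf.contract}.\end{proof}

By Lemma~\ref{lem.cut}, this applies to the MVE of $\Theta_i$ inside the closure of $\Theta_{i-1}$. Hence every correction gives
\begin{equation}\label{eq.step}
w(\Theta_i)\le R_r\,w(\Theta_{i-1}).
\end{equation}

\subsection{Result 1: Convergence Within $K$ Iterations}
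\begin{theorem}[Iteration bound]\label{thm.main}
If $\bar\Theta_H\subseteq\Theta_0$, then Safe MPC Alignment stops at some $\theta_{i^*}\in\bar\Theta_H$, and
\begin{equation}\label{eq.bound}
i^*-1\le\frac{\ln\big((2\rho_H)^r/\vol(\Theta_0)\big)}{\ln R_r}.
\end{equation}
In particular, $i^*<K$ for every $r\ge5$. Moreover, $i^*<1.1K$ for $r=4$, and $i^*<1.41K$ for $r=3$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf.main}.\end{proof}

With $L=\ln(\vol(\Theta_0)/(\tau_r\rho_H^r))$, the proof gives $i^*<5.2L$ for all $r\ge3$, whereas $K\ge(r-1)L$.

\subsection{Result 2: Failure for Two Parameters}
\begin{theorem}[Planar counterexample]\label{thm.false}
For $r=2$ and every integer $m\ge0$, there is a run that satisfies all assumptions of Section~\ref{sec.problem}, including $\bar\Theta_H\subseteq\Theta_0$, and has $i^*\ge4m+2$ and $K<3.62m+3$.
\end{theorem}
\begin{proof}See Sections~\ref{sec.setup} and~\ref{sec.planar}.\end{proof}

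Thus (\ref{eq.K}) fails for $r=2$, even if a constant is added to $K$.

\section{Counterexamples}\label{sec.examples}
Nothing in this section is used to prove Theorem~\ref{thm.main}.

\subsection{Setup}\label{sec.setup}
Take a horizon of one step, a control $u\in\R^r$, and
\[
J=\tfrac12\norm u^2,\quad g_\theta=-1+\theta\tran u,\quad\gamma=1,\quad\Theta_0=[0,1]^r.
\]
The minimizer of $B(\cdot,\theta_i)$ is $u_i=-\sigma\theta_i$, where $\sigma>0$ solves $\sigma+\sigma^2\norm{\theta_i}^2=1$. Hence $\norm{u_i}<1$, and $g_\theta(u_i)<0$ for all $\theta\in\Theta_0$. The gradient of $\ell_i$ in $\theta$ is $(I-u_iu_i\tran)a_i$, and this matrix is invertible. So every halfspace cut through $\theta_i$ is produced by some correction.

\subsection{A Planar Run}\label{sec.planar}
Write $\theta=(x,y)$. The first cut, $x+y\le1$, leaves a triangle $\Delta$. Its MVE is the affine image of the incircle of an equilateral triangle, with center $(\frac13,\frac13)$ and area $\pi/\sqrt{108}$.

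The cut $y\le\frac13$ then leaves a trapezoid $Q$. Consider the ellipse $d+H\ball$ with
\[
d=\Big(\frac5{12},\frac16\Big),\qquad H^2=\frac1{144}\begin{pmatrix}25&-2\\-2&4\end{pmatrix}.
\]
On it, $x$, $y$ and $x+y$ range over $[0,\frac56]$, $[0,\frac13]$ and $[\frac16,1]$, so it lies in $Q$. Its area is $\pi/\sqrt{216}=R_2\,w(\Delta)$, so it is the MVE of $Q$ by (\ref{eq.step}). The cut $x+\frac72y\le1$ passes through $d$ and leaves the triangle $\Lambda\Delta$, where $\Lambda(x,y)=(y,\frac27x)$.

By affine invariance, the last two cuts can be repeated. Since $\Lambda^2=\frac27I$, we reach $\Theta_{4m+1}=(\frac27)^m\Delta$. The inradius of $\Delta$ is $1-1/\sqrt2>\frac27$. We may therefore choose $\bar\Theta_H$ to be a disc of radius $\rho_H=(\frac27)^{m+1}$ in $\intr\Theta_{4m+1}$. All $4m+1$ corrections are consistent with it, and by Lemma~\ref{lem.cut} it contains none of $\theta_1,\dots,\theta_{4m+1}$. Any later center outside the disc can be separated from it by a further correction. Thus $i^*\ge4m+2$, while
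\[
K=\big\lceil2(m+1)\log_2\tfrac72-\log_2\pi\big\rceil<3.62m+3.
\]
This proves Theorem~\ref{thm.false}. For example, $m=6$ gives $K=24$ and at least $25$ corrections.

\subsection{Volume in High Dimension}
The MVE center can be far from the centroid \cite{huang}, and a product example shows the effect on the volume lemma. The MVE center of a product is the tuple of the centers of its factors: normalize each factor and take the union of their systems (\ref{eq.john}). So for $r=2m$, two cuts in each pair of coordinates turn $\Theta_0$ into $Q^m$. The cut $\sum_ky_k\le m/6$ is then central.

For a uniform point of $Q^m$, the $y_k$ are independent, lie in $[0,\frac13]$, and have mean $\frac7{45}=\frac16-\frac1{90}$. Hoeffding's inequality \cite{hoeffding} bounds the probability that their average exceeds its mean by $t$ by $e^{-18mt^2}$. The cut therefore removes at most a fraction $e^{-m/450}$ of the volume, which is below $1/r$ for large $r$. For odd $r$, add an interval factor. Any small ball in the interior of the remaining set serves as $\bar\Theta_H$. Hence \cite[Lemma~5]{xie} fails in all large dimensions, although the theorem holds there.

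\section{Discussion and Conclusion}\label{sec.discussion}
\subsection{Discussion}
\subsubsection{Dimensions Three and Four}
We have neither proved nor refuted (\ref{eq.K}) for $r=3,4$. In these dimensions $R_r>1-1/r$, and $R_r$ is attained \cite{zhou}. No bound on the contraction of $w$ under a single central cut can therefore close the gap.

\subsubsection{Misspecification}
The second theorem of \cite{xie} says that if $\bar\Theta_H\cap\Theta_0=\emptyset$, then $\Theta^*=\bigcap_i\Theta_i$ has volume zero and misses $\intr\Theta_0$. Its proof also quotes the volume lemma, but the statement holds for all $r\ge2$. By (\ref{eq.step}), the convex set $\Theta^*$ contains no ball, so it has volume zero. The rest is as in \cite{xie}: if $\theta\in\Theta^*\cap\intr\Theta_0$, then for small $t>0$ the set $(1-t)\theta+t\bar\Theta_H$ lies in $\Theta_0$ and in every $\mathcal C_i$, which puts a ball in $\Theta^*$.

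\subsection{Conclusion}
The iteration bound of Safe MPC Alignment holds for five or more parameters and fails for two. The range $r\ge5$ includes the parameter dimensions of all experiments in \cite{xie} except the pendulum. The proof, including the sharp contraction of the inscribed ellipsoid, reduces to averaging one exponential inequality over John's contact points.

\appendices
\section{Proofs of the Lemmas and of Theorem~\ref{thm.main}}

\subsection{Proof of Lemma~\ref{lem.cut}}\label{pf.cut}
\begin{proof}
Where $g_\theta(\xi_i)<0$, we have $\ell_i(\theta)=-g_\theta(\xi_i)\langle a_i,\nabla B(\xi_i,\theta)\rangle$. So $\mathcal C_i=\{\theta:g_\theta(\xi_i)<0,\ \ell_i(\theta)\le0\}$ is convex, and $\ell_i(\theta_i)=0$ by (\ref{eq.stationary}). By induction, $\Theta_{i-1}$ is convex and has $\theta_i$ in its interior. Hence $\Theta_i$ is convex, and near $\theta_i$ it coincides with the halfspace $\{\ell_i\le0\}$, whose boundary contains $\theta_i$.
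\end{proof}

\subsection{Proof of Lemma~\ref{lem.normal}}\label{pf.normal}
\begin{proof}
Write $\mathcal E=d+H\ball$, so that $\det H\le1$ and $\norm{H^{-1}d}\ge1$. For $t\in[0,1]$, let $H_t=(1-t)I+tH$. By convexity, $td+H_t\ball\subseteq\Theta$. The AM--GM inequality for each eigenvalue gives $\det H_t\ge(\det H)^t\ge\det H$.

By continuity, $tH_t^{-1}d$ is a unit vector for some $t$. Write it as $Ue_1$, with $U$ a rotation and $e_1$ the first coordinate vector, and put $A=H_tU$. Then $\det A\ge\det H$ and $A(e_1+\ball)\subseteq\Theta$. Maximizing $v_j\tran\theta$ over this ellipsoid gives $\frac{1-\beta_j}2+\norm{A\tran v_j}\le1$. Hence
\[
\norm{z_j}^2\le\Big(\frac{1+\beta_j}2\Big)^2-\Big(\frac{1-\beta_j}2\Big)^2=\beta_j.
\]
Finally, $\sum_j\lambda_jv_j=0$ gives $\sum_j\lambda_j\beta_j=\sum_j\lambda_j=r$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem.det}}\label{pf.det}
\begin{proof}
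Let $M\tran M$ have eigenvalues $\mu_k$ and orthonormal eigenvectors $q_k$. Since $\sum_k(q_k\tran p_j)^2=s$, concavity of the logarithm gives
\[
\sum_k(q_k\tran p_j)^2\ln\mu_k\le s\ln\frac{\norm{Mp_j}^2}s.
\]
Multiply by $\lambda_j$, sum over $j$, and use $\sum_j\lambda_j(q_k\tran p_j)^2=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem.exp}}\label{pf.exp}
\begin{proof}
The function $(e^x-1-x)/x^2=\int_0^1(1-t)e^{tx}\,dt$ is increasing. Comparing its values at $x=\beta-s$ and at $-s$ gives
\[
s^2e^{\beta-s}\ge s^2(1+\beta-s)+(e^{-s}+s-1)(\beta-s)^2.
\]
The right side expands to the left side of the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem.contract}}\label{pf.contract}
\begin{proof}
After an affine map, the MVE of $\Theta$ is $\ball$. Take $A,\beta_j,z_j$ from Lemma~\ref{lem.normal}. It suffices to show that $\det A\le R_r$.

Let $s=1+1/r$ and $p_j=(1/\sqrt r,\,v_j)\in\R^{r+1}$. Then $\norm{p_j}^2=s$, and $\sum_j\lambda_jp_jp_j\tran=I$ by (\ref{eq.john}). Define
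\begin{gather*}
N=\begin{pmatrix}1&-2/\sqrt r\\ e^{-s/2}/\sqrt r&2e^{-s/2}\end{pmatrix},\\
M=\diag\big(N,\sqrt{s(2-s)}\,I_{r-1}\big)\diag(1,A\tran).
\end{gather*}
Then $\det N=2se^{-s/2}$ and
\[
Mp_j=\Big(\frac{\beta_j}{\sqrt r},\ e^{-s/2}(s-\beta_j),\ \sqrt{s(2-s)}\,z_j\Big).
\]
Since $1/r=s-1$ and $0\le\norm{z_j}^2\le\beta_j$, Lemma~\ref{lem.exp} gives $\norm{Mp_j}^2\le s^2e^{\beta_j-s}$. By Lemma~\ref{lem.det} and (\ref{eq.normal}),
\begin{align*}
\ln\det(M\tran M)&\le s\sum_j\lambda_j(\ln s+\beta_j-s)\\
&=(r+1)\ln s-s.
\end{align*}
In other words,
\[
4s^2e^{-s}\big(s(2-s)\big)^{r-1}(\det A)^2\le s^{r+1}e^{-s}.
\]
Cancel $s^{r+1}e^{-s}$ and use $2-s=(r-1)/r$ to obtain $\det A\le R_r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}\label{pf.main}
\begin{proof}
The MVE of $[-1,1]^r$ is $\ball$, so $w(\Theta_0)=\tau_r2^{-r}\vol(\Theta_0)$. After $n$ corrections, $\Theta_n\supseteq\bar\Theta_H$ still contains a ball of radius $\rho_H$. By (\ref{eq.step}),
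\begin{equation}\label{eq.chain}
\tau_r\rho_H^r\le w(\Theta_n)\le R_r^{\,n}\,\tau_r2^{-r}\vol(\Theta_0).
\end{equation}
Since $R_r<1$, the algorithm stops, and $n=i^*-1$ gives (\ref{eq.bound}).

Let $r\ge3$. The ball $\ball$ lies in the product of a three-dimensional unit ball and $[-1,1]^{r-3}$. With Bernoulli's inequality, this gives $\tau_r2^{-r}\le\pi/6<3/4\le R_r$. So (\ref{eq.chain}) yields $\tau_r\rho_H^r<R_r^{\,i^*}\vol(\Theta_0)$, and therefore
\[
i^*<\frac{\ln\big(\tau_r\rho_H^r/\vol(\Theta_0)\big)}{\ln R_r}\le\frac{\ln(1-1/r)}{\ln R_r}\,K.
\]
We have $R_5=25/32<4/5$, and $R_r<\sqrt e/2<5/6\le1-1/r$ for $r\ge6$. Hence $i^*<K$ for all $r\ge5$. For $r=4$ and $r=3$, the coefficient of $K$ is $1.099\ldots$ and $1.409\ldots$, respectively.
\end{proof}

\end{document}
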